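# Differentially Private Volume Sampling for Row Subset Selection with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume sampling selects $s$ rows of a matrix whose span has expected error at most $\frac{s+1}{s+1-r}$ times the best rank-$r$ error. We study this guarantee when the $m$ rows are public and their integer weights are private. An earlier private sampler merges light rows into public groups, and its additive error bound can be polynomial in $m$ for every choice of groups. We instead release one price per row, computed from a random sketch of a resolvent of the weighted covariance matrix. For rows in the unit ball, this gives a polynomial-time pure $\epsilon$-DP algorithm with the nonprivate ratio $\frac{s+1}{s+1-r}$ and additive error $O(s\log m/\epsilon)$. The error does not depend on the dimension or the number of records. For $s=r\le m^{0.99}$, the ratio is optimal and the additive error is optimal up to a constant. For rank-$r$ reconstruction inside the selected span, $O(r/\eta)$ rows give ratio $1+\eta$ and additive error $O(r\log m/(\eta\epsilon))$.

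## 1 Introduction

Row subset selection approximates a matrix using the span of a few of its rows. In the private weighted version, the rows are public and each private record adds one unit of weight to a row. Without privacy, sampling $s$ rows in proportion to their weighted squared volume gives ratio $\frac{s+1}{s+1-r}$ against the best rank-$r$ subspace (Deshpande et al., 2006; Guruswami & Sinop, 2012).

Anonymous (2027), which we call the source paper, makes volume sampling private by moving small weights to public group representatives and raising small group totals. Its Theorem 5.4 selects $O(\frac r\eta\log\frac1\beta)$ rows and guarantees
$$\mathrm{RSS}_r(w;S)\le(1+\eta)\mathrm{OPT}_r(w)+\tfrac{13}{\eta}T_{2,H}(w)+2\mathcal R^2P_H(w).\tag{1}$$
Here $T_{2,H}$ is the total squared displacement of the records, $P_H$ is the added weight, and $\mathcal R$ bounds the row norms.

The first difficulty is the choice of groups. Few groups make $T_{2,H}$ large, while many groups make $P_H$ large. On some matrices, every partition leaves an additive term of at least $\sqrt m$.

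The second difficulty appears when $s$ is close to $r$. If an $\alpha$-approximation runs on altered weights, the usual analysis multiplies the error of those weights by $\alpha$, as in Theorem 4.4 of the source paper. Selecting exactly $r$ rows requires $\alpha=r+1$. Even private weights with error $r\log m/\epsilon$ therefore give only $r^2\log m/\epsilon$ by this route.

We avoid both difficulties by estimating a *price* for each row, namely its squared length after the dominant directions of the data have been shrunk. A public optimization turns the prices into a volume-sampling distribution under which every row's expected error is at most a common multiple of its price. Only relative errors in the prices enter this argument, and the approximation ratio does not amplify them.

**Our contributions.**

- We release all $m$ prices with small relative error under pure DP (Theorem 4.2). Any number of volume samples can then be drawn at no further privacy cost.
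- We select $s$ rows in polynomial time with ratio $\frac{s+1}{s+1-r}$, simultaneously for all $r\le s$, and additive error $O(\mathcal R^2s\log(m/\beta)/\epsilon)$ (Theorem 5.1). This is the main result. Theorem 5.2 gives a matching lower bound on the additive error.
- We replace both additive terms in (1) by $O(\mathcal R^2r\log(m/\beta)/(\eta\epsilon))$ and remove the factor $\log(1/\beta)$ from the number of rows (Theorem 5.3).

**Organization.** Sections 2 and 3 cover earlier work and notation. Section 4 constructs the prices and the sampler, and Section 5 derives the selection guarantees. The appendices contain the remaining proofs.

## 2 Related Work

**Private optimization and PCA.** The exponential mechanism (McSherry & Talwar, 2007) over all $s$-sets attains the bound of Theorem 5.1, but enumerates $\binom ms$ sets. Ghazi et al. (2024) obtain optimal pure-DP additive errors efficiently for submodular maximization and metric clustering. The gain from projecting onto selected rows is not submodular. Private PCA (Kapralov & Talwar, 2013; Dwork et al., 2014) has error polynomial in the dimension and does not select rows. We know of no earlier polynomial-time algorithm with the guarantee of Theorem 5.1.

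**Private query release.** General pure-DP mechanisms release weights whose error grows with the square root of the number of records (Nikolov, 2023; Ghazi et al., 2025; Zou, 2026). Zou (2026) introduced sparse Laplace smoothing, which converts a curvature bound on log-probabilities into pure DP. Lemma A.1 is a version of that result. Section 5.3 adapts the projection mechanism of Nikolov et al. (2013).

**Sketching and sampling.** Spielman & Srivastava (2011) estimate leverage scores by sketching. The privacy of Gaussian sketches goes back to Blocki et al. (2012), and solving a private linear system with a random right-hand side is a form of objective perturbation (Chaudhuri et al., 2011). Lemma 4.4 uses the optimal-design condition of Kiefer & Wolfowitz (1960) and the iteration of Wynn (1970). Mariet & Sra (2017) also use elementary symmetric polynomials as design criteria. The new ingredients here are the complex resolvent estimator and Lemma 4.3, which extends the Guruswami–Sinop inequality from projections to contractions.

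## 3 Problem Setup

The public matrix $A\in\mathbb R^{m\times d}$ has rows $a_x^\top$ of norm at most $\mathcal R$. We discard zero rows and, except in the statements of Theorems 5.1 and 5.3, scale so that $\mathcal R=1$. The input is $w\in\mathbb Z_{\ge0}^m$, with private total $n$. Inputs at $\ell_1$ distance one are neighbors.

For $v\in\mathbb R^m$, let $\Sigma_v=\sum_xv_xa_xa_x^\top$. For a subspace $L$, let $\Phi_w(L)=\sum_xw_x\operatorname{dist}(a_x,L)^2$. We write $\Phi_w(S)$ when $L$ is the span of the rows in $S$. The minimum cost over subspaces of dimension at most $r$ is $\mathrm{OPT}_r(w)$, which equals the sum of all but the $r$ largest eigenvalues of $\Sigma_w$. Restricting this minimum to subspaces of the span of $S$ gives $\mathrm{RSS}_r(w;S)$. If $|S|\le r$, then $\mathrm{RSS}_r(w;S)=\Phi_w(S)$.

Let $e_j$ denote the $j$th elementary symmetric polynomial, applied to the eigenvalues when its argument is a matrix. For $u\ge0$, the distribution $\mathrm{Vol}_s(u)$ gives an $s$-set $S$ probability $\det(A_SA_S^\top)\prod_{x\in S}u_x/e_s(\Sigma_u)$. It can be sampled in polynomial time (Deshpande & Rademacher, 2010). Cauchy–Binet and the base-times-height formula give, for every vector $a$,
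$$\mathbb E_{S\sim\mathrm{Vol}_s(u)}\operatorname{dist}(a,\operatorname{span}S)^2=\frac{\partial_\tau\,e_{s+1}(\Sigma_u+\tau aa^\top)}{e_s(\Sigma_u)}.\tag{2}$$

Throughout, $0<\epsilon\le1$ and $0<\beta\le1/2$. Put
$$\Lambda=\log(8m/\beta),\qquad \rho=\Lambda/\epsilon.$$
The letter $C$ denotes absolute constants. We assume exact real arithmetic and, like the source paper, exact sampling. Polynomial time means expected time polynomial in $m,d,n$ and $\Lambda$.

## 4 Private Sampling with Row Prices

The distance from a row to the best rank-$r$ subspace would be a natural price, but one record can change that subspace abruptly. We replace the projection by a smooth function of $\Sigma_w$.

### 4.1 Shrinking the Rows

Fix a smooth even function $\varphi$ with $\varphi(y)=1$ for $|y|\le1$, $\varphi(y)=|y|$ for $|y|\ge3/2$, and $1\le\varphi(y)\le|y|$ in between. For a scale $\mu>0$, define
$$X_\mu=\varphi(\Sigma_w/\mu)^{-1}.$$
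Then $0\prec X_\mu\preceq I$, and the ideal price of row $x$ is $\|X_\mu a_x\|^2$. The trace of $I-X_\mu$ plays the role of a rank. One of two scales balances this trace against the total price.

**Lemma 4.1.** *Let $0\le r\le s<d$ and $\theta>0$, and suppose $\mathrm{OPT}_r(w)\le(s+1-r)\theta$. For some $\mu\in\{2\theta/3,\theta\}$, the number $t=\operatorname{tr}(I-X_\mu)$ satisfies*
$$t\le s,\qquad \operatorname{tr}(X_\mu^2\Sigma_w)\le(s+1-t)\theta.$$

### 4.2 Releasing the Prices

For a complex number $z$ with $|z|<1$, consider
$$N_z(v)=(1-z)I+\mathrm i(1+z)\Sigma_v/\mu.\tag{3}$$
This matrix is affine in $v$, and its inverse is bounded even when some weights are negative. We sample vectors $N_z(v)^{-1}g$ with hidden Gaussian $g$. These two properties bound the curvature of the log-density in each weight, so sparse Laplace smoothing gives pure DP. Averaging over random $z$ reconstructs $X_\mu^2$ through the Poisson kernel.

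**Theorem 4.2.** *For every public $\mu\ge100\rho$, there is a pure $\epsilon$-DP algorithm that returns $\psi\in\mathbb R^m$ such that, with probability at least $1-5me^{-\Lambda}$,*
$$\big|\psi_x-\|X_\mu a_x\|^2\big|\le\frac{C\rho}{\mu}\,\|X_\mu a_x\|^2\quad\text{for all }x.$$
*Its expected time is polynomial in $m,d,\Lambda$ and $\epsilon\mu$.*

### 4.3 Comparing with the Original Objective

The prices are computed from $w$, but they control volume sampling from every weight vector. This is the content of the next inequality.

**Lemma 4.3.** *Let $\Sigma\succeq0$ and $0\preceq X\preceq I$, with $t=\operatorname{tr}(I-X)\le s$. Then*
$$(s+1-t)\,e_{s+1}(\Sigma)\le\operatorname{tr}(X^2\Sigma)\,e_s(\Sigma).$$

We are therefore free to choose sampling weights that spread the error according to the prices.

**Lemma 4.4.** *Suppose $\operatorname{rank}A>s$, all $\psi_x>0$, and $0<\gamma\le1$. In time polynomial in $m,d,1/\gamma$, one can compute $u>0$ with $\sum_xu_x\psi_x=1$ such that, for every $x$,*
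$$\mathbb E_{S\sim\mathrm{Vol}_s(u)}\operatorname{dist}(a_x,\operatorname{span}S)^2\le(1+\gamma)(s+1)\,\psi_x\,\frac{e_{s+1}(\Sigma_u)}{e_s(\Sigma_u)}.$$

Take $\mu$ and $t$ from Lemma 4.1, and suppose the prices have relative error at most $\delta\le1/2$. Then $\operatorname{tr}(X_\mu^2\Sigma_u)=\sum_xu_x\|X_\mu a_x\|^2\le1/(1-\delta)$. Lemmas 4.3 and 4.1 give
$$\frac{e_{s+1}(\Sigma_u)}{e_s(\Sigma_u)}\le\frac1{(1-\delta)(s+1-t)},\qquad \sum_xw_x\psi_x\le(1+\delta)(s+1-t)\theta.$$
Multiply the bound of Lemma 4.4 by $w_x$ and sum. The private factor $s+1-t$ cancels, and $(1+\delta)/(1-\delta)\le1+4\delta$. This proves the following result.

**Theorem 4.5.** *Let $\theta,\mu$ be as in Lemma 4.1, and let $\psi$ approximate the ideal prices at scale $\mu$ with relative error at most $\delta\le1/2$. The weights $u$ of Lemma 4.4 satisfy*
$$\mathbb E_{S\sim\mathrm{Vol}_s(u)}\Phi_w(S)\le(1+\gamma)(1+4\delta)(s+1)\theta.$$

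## 5 Optimization with Row Prices

### 5.1 Selecting a Prescribed Number of Rows

The best scale in Lemma 4.1 is
$$\theta^*(w)=\min_{0\le r\le s}\frac{\mathrm{OPT}_r(w)}{s+1-r}.$$
It has sensitivity at most one, so we can release an upper estimate $\theta=\theta^*+O(\rho)$. Theorem 4.2 gives $\delta=O(\rho/\theta)$, and we take $\gamma=\rho/\theta$. Both relative errors in Theorem 4.5 then contribute only $O(s\rho)$. Algorithm 1 in Appendix B gives the full procedure.

**Theorem 5.1.** *For every $s\ge1$, there is a polynomial-time pure $\epsilon$-DP algorithm that returns a set $S$ of at most $s$ rows. With probability at least $1-\beta$, simultaneously for all $0\le r\le s$,*
$$\Phi_w(S)\le\frac{s+1}{s+1-r}\,\mathrm{OPT}_r(w)+O\!\left(\frac{\mathcal R^2s\log(m/\beta)}{\epsilon}\right).$$
*In particular, $s=r$ gives $\mathrm{RSS}_r(w;S)\le(r+1)\mathrm{OPT}_r(w)+O(\mathcal R^2r\log(m/\beta)/\epsilon)$.*

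### 5.2 Why the Two Error Terms Are Needed

For $r$ rows, no ratio below $r+1$ is possible even without privacy (Deshpande et al., 2006). An additive term independent of $n$ does not change this, since all weights can be multiplied by a large integer. The additive term is forced by a standard packing argument (Hardt & Talwar, 2010).

**Theorem 5.2.** *Let $A=I_m$, $1\le r\le s$, and $m>256s$. Suppose a pure $\epsilon$-DP algorithm returns at most $s$ rows and has $\Phi_w(S)\le E$ with probability at least $1/2$ whenever $\mathrm{OPT}_r(w)=0$. Then $E\ge r\log(m/s)/(16\epsilon)$.*

Taking $r=s$ shows that the additive term of Theorem 5.1 is optimal up to a constant when $s\le m^{0.99}$ and $\beta\ge1/\mathrm{poly}(m)$. The lower bound also applies to $\mathrm{RSS}_r$, which is at least $\Phi_w(S)$.

No partition brings (1) to this level on all inputs. Take $\sqrt m$ orthonormal vectors, each repeated $\sqrt m$ times, and consider the threshold event of the source paper. With at least $\sqrt m$ groups, the empty input has $P_H\ge\sqrt m$. With fewer groups, some vector has no representative among its copies. Weight one on each of those copies gives $H=\varnothing$ and $T_{2,H}=2\sqrt m$. Both inputs have $\mathrm{OPT}_r=0$.

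### 5.3 Rank-$r$ Reconstruction

When $|S|>r$, the objective in (1) requires a rank-$r$ subspace inside the selected span. We follow the two-stage plan of Deshpande & Vempala (2006), which the source paper also uses. Theorem 5.1 with $s=2r-1$ leaves residual cost $F\le2\mathrm{OPT}_r(w)+O(r\rho)$. We then estimate the residual covariance to Frobenius error $O(\sqrt{\rho F}+\rho)$ and volume-sample from the estimate.

**Theorem 5.3.** *For $r\ge1$ and $0<\eta\le1$, there is a polynomial-time pure $\epsilon$-DP algorithm that returns at most $2r-1+\lceil8r/\eta\rceil$ rows. With probability at least $1-\beta$,*
$$\mathrm{RSS}_r(w;S)\le(1+\eta)\mathrm{OPT}_r(w)+O\!\left(\frac{\mathcal R^2r\log(m/\beta)}{\eta\epsilon}\right).$$

## 6 Conclusion

Row prices let a polynomial-time pure-DP algorithm keep the ratio of volume sampling with optimal additive error. The improvement over (1) is in the worst case, since the grouping terms can be smaller on inputs that fit the partition well. Theorem 5.3 matches the lower bound for fixed $\eta$, and we have not determined whether its factor $1/\eta$ is necessary. We do not address the $k$-median application of the source paper.

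## References

- Anonymous. Differentially private sampling for weighted k-median and row subset selection. Under review, ICLR 2027.
- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- A. Deshpande, L. Rademacher. Efficient volume sampling for row/column subset selection. FOCS, 2010.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
- A. Deshpande, S. Vempala. Adaptive sampling and fast low-rank matrix approximation. RANDOM, 2006.
- C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC, 2014.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML, 2024.
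- B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
- V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- M. Kapralov, K. Talwar. On differentially private low rank approximation. SODA, 2013.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian J. Math., 1960.
- Z. Mariet, S. Sra. Elementary symmetric polynomials for optimal experimental design. NeurIPS, 2017.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA, 2023.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
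- R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
- H. Wynn. The sequential generation of D-optimum experimental designs. Ann. Math. Statist., 1970.
- Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A Proofs for Sampling with Row Prices

### A.1 Shrinking the Rows

*Proof of Lemma 4.1.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma_w$, and write $y_l=\sigma_l/\mu$ and $f_l=1/\varphi(y_l)$. It suffices to find a scale with $t\le s$ and
$$\sigma_lf_l^2+\theta(1-f_l)\le\min\{\sigma_l,\theta\}\quad\text{for all }l.\tag{4}$$
Indeed, summing (4) gives $\operatorname{tr}(X_\mu^2\Sigma_w)+\theta t\le r\theta+\mathrm{OPT}_r(w)\le(s+1)\theta$.

First take $\mu=2\theta/3$. Since $y_lf_l\le3/2$, we have $\sigma_lf_l\le\theta$, so the left side of (4) is at most $\theta$. If $y_l\le1$, it equals $\sigma_l$. If $y_l>1$, then $\sigma_l(1+f_l)\ge2\mu>\theta$, so $\theta(1-f_l)\le\sigma_l(1-f_l^2)$. Thus (4) holds.

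Also $1-f_l\le y_l/4=3\sigma_l/(8\theta)$, because $1-1/y\le y/4$. Hence $t\le r+\frac38(s+1-r)$, which is at most $s$ when $r<s$.

The remaining case is $r=s$ and $t>s$. The eigenvalues with $l>s$ sum to at most $\theta$. At most one of them exceeds $\mu$, and it has $y_l\le3/2$. Therefore $\sum_{l>s}(1-f_l)\le1/3$. Now $t>s$ forces $f_l<1/3$, and hence $\sigma_l>2\theta$, for every $l\le s$.

In this case use $\mu=\theta$. Then $f_l=\theta/\sigma_l$ for $l\le s$ and $f_l=1$ for $l>s$. So $t\le s$, and (4) holds with equality. □

### A.2 Privacy and Accuracy of the Prices

We first prove the smoothing principle of Zou (2026) in the form we need.

**Lemma A.1.** *Let $(p_v)_{v\in\mathbb R^m}$ be positive probability densities on a common space, with $\partial_{v_x}^2\log p_v\ge-\epsilon^2/(32\Lambda)$ everywhere for all $x$. Independently for each $x$, let $\xi_x\sim\mathrm{Lap}(4/\epsilon)$ with probability $q=e^{-\Lambda}$, and let $\xi_x=0$ otherwise. Then a sample from $p_{w+\xi}$ is pure $\epsilon$-DP.*

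*Proof.* Fix an event of positive measure, a coordinate $x$, and all other perturbed coordinates. Let $f(\tau)$ be the probability of the event when $v_x=\tau$, and put $\lambda=\epsilon^2/(32\Lambda)$. By Hölder's inequality, $\log f(\tau)+\lambda\tau^2/2$ is convex. Let $g(\tau)=\mathbb Ef(\tau+\mathrm{Lap}(4/\epsilon))$. Both functions are locally Lipschitz, and $|g'|\le\epsilon g/4$ almost everywhere.

Suppose $b=|f'(\tau)|/f(\tau)>\epsilon$. Set $T=8\Lambda/\epsilon$. A step of length $h\in[T,2T]$ in the increasing direction multiplies $f$ by at least $e^{bh-\lambda h^2/2}\ge e^{bh-\epsilon h/4}$. The Laplace density of this step is $\frac\epsilon8e^{-\epsilon h/4}$. Integrating gives
$$g(\tau)\ge\Lambda f(\tau)e^{4\Lambda b/\epsilon},\qquad\text{so}\qquad qg(\tau)\ge f(\tau)e^{3b/\epsilon}\ge3|f'(\tau)|/\epsilon.$$
Thus $|f'|\le\max\{\epsilon f,\epsilon qg/3\}$ almost everywhere. It follows that $\log((1-q)f+qg)$ is $\epsilon$-Lipschitz. Averaging over the other coordinates proves the lemma. □

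*Proof of Theorem 4.2.* **Construction.** Substitute $y=\tan(\omega/2)$, so that $e^{\mathrm i\omega}=(1+\mathrm iy)/(1-\mathrm iy)$, and define
$$h(\omega)=(1+y^2)/\varphi(y)^2\ge1.$$
Near $\omega=\pi$ this equals $1/\sin^2(\omega/2)$. Hence $h$ is a fixed smooth, even, periodic function, and
$$h(\omega)=\sum_{j\ge0}h_j\cos j\omega,\qquad|h_j|\le C(j+1)^{-5}.$$

Set $K=(\mu/(100\rho))^2\ge1$. For each level $j\ge0$ with $(j+1)^4\le K$, put $c_j=j/(j+1)$ and create $k_j=\lceil\Lambda K/(j+1)^4\rceil$ sample indices. Write $j_\nu$ for the level of index $\nu$. Since $k_j\le2\Lambda K/(j+1)^4$,
$$\sum_\nu(j_\nu+1)^2\le4\Lambda K.\tag{5}$$

Draw independent public uniform angles $\alpha_\nu$ and set $z_\nu=c_{j_\nu}e^{\mathrm i\alpha_\nu}$. Form $v=w+\xi$ as in Lemma A.1. Let $Y_\nu=N_{z_\nu}(v)^{-1}g_\nu$, where the $g_\nu\in\mathbb C^d$ are independent with density $\pi^{-d}e^{-\|g\|^2}$. Redraw all the $g_\nu$ until $Y$ belongs to the public set
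$$\mathcal G=\Big\{Y:\ \sum_\nu|a_x^\top Y_\nu|^2\le10\Lambda K\text{ for every }x\Big\}.$$
With the convention $0^0=1$, output
$$\psi_x=\sum_j\frac{h_j(1-c_j^2)}{k_j\,c_j^{\,j}}\sum_{\nu:\,j_\nu=j}\cos(j\alpha_\nu)\,|a_x^\top Y_\nu|^2.\tag{6}$$

**Acceptance probability.** An eigenvalue $y$ of $\Sigma_v/\mu$ gives the eigenvalue $(1-\mathrm iy)(e^{\mathrm i\omega}-z)$ of $N_z(v)$. Therefore $\|N_{z_\nu}(v)^{-1}\|\le j_\nu+1$ for every real $v$.

Fix the angles. Before rejection, the variables $|a_x^\top Y_\nu|^2$ are independent across $\nu$ and exponential, with means $\lambda_\nu\le(j_\nu+1)^2\le K$. By (5),
$$\mathbb E\exp\Big(\frac1{2K}\sum_\nu|a_x^\top Y_\nu|^2\Big)=\prod_\nu\Big(1-\frac{\lambda_\nu}{2K}\Big)^{-1}\le e^{4\Lambda}.$$
Markov's inequality and a union bound show that $P(v):=\mathbb P_v[\mathcal G]\ge1-me^{-\Lambda}\ge1/2$ for all $v$. This also gives the running time.

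**Privacy.** Keep the angles fixed. Before rejection, the density of $Y$ is
$$p_v(Y)=\prod_\nu\pi^{-d}\,|\det N_{z_\nu}(v)|^2\exp\big(-\|N_{z_\nu}(v)Y_\nu\|^2\big).$$
Let primes denote derivatives in $v_x$. By (3), $N_{z_\nu}'=b_\nu a_xa_x^\top$ with $|b_\nu|\le2/\mu$. The determinant lemma gives
$$(\log p_v)''=-2\sum_\nu\operatorname{Re}\big[(b_\nu a_x^\top N_{z_\nu}^{-1}a_x)^2\big]-2\sum_\nu|b_\nu|^2\|a_x\|^2|a_x^\top Y_\nu|^2.$$
Put $U=\Lambda K/\mu^2$. By (5), the first term has absolute value at most $32U$. The second is nonpositive, is at least $-80U$ on $\mathcal G$, and has expectation at least $-32U$.

These densities form a smooth nondegenerate Gaussian family, so we may differentiate under the integral. In particular, $\mathbb E[((\log p_v)')^2]=-\mathbb E[(\log p_v)'']\le64U$. Since $P\ge1/2$,
$$(\log P)''\le P''/P=\mathbb E\big[(\log p_v)''+((\log p_v)')^2\,\big|\,\mathcal G\big]\le160U.$$
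The accepted sample has density $p_v/P(v)$ on $\mathcal G$, and
$$\big(\log(p_v/P)\big)''\ge-272U=-\frac{272\,\epsilon^2}{10^4\Lambda}\ge-\frac{\epsilon^2}{32\Lambda}.$$
Lemma A.1 shows that $Y$, and hence $\psi$, is pure $\epsilon$-DP.

**Accuracy.** First suppose $v=w$ and omit the rejection step. Fix $x$. Let $y_l=\tan(\omega_l/2)$ be the eigenvalues of $\Sigma_w/\mu$, and let $a_{xl}$ be the coordinates of $a_x$ in a real orthonormal eigenbasis. Put $Q_l=a_{xl}^2/(1+y_l^2)$ and $Q=\sum_lQ_l$. Then
$$\|X_\mu a_x\|^2=\sum_lQ_lh(\omega_l)\ge Q.$$

For an index $\nu$ at level $j$, given its angle, the variable $(1-c_j^2)|a_x^\top Y_\nu|^2$ is exponential with mean
$$\sum_lQ_l\,\frac{1-c_j^2}{|e^{\mathrm i\omega_l}-c_je^{\mathrm i\alpha_\nu}|^2}.$$
The fraction is the Poisson kernel $1+2\sum_{k\ge1}c_j^k\cos k(\omega_l-\alpha_\nu)$. It is at most $2j+1$, and its average against $\cos j\alpha_\nu$ is $c_j^j\cos j\omega_l$. Thus $\mathbb E\psi_x$ is $\sum_lQ_lh(\omega_l)$ with the Fourier series truncated to the levels used. The bias is at most $CQ/K$.

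Since $c_j^{-j}\le e$, each summand $W_\nu$ of (6) satisfies $\mathbb P[|W_\nu|>M\tau]\le e^{-\tau}$ for all $\tau>0$, where
$$M=\max_j\frac{e(2j+1)|h_j|Q}{k_j}\le\frac{CQ}{\Lambda K}.$$
For $k$ independent variables with these tails, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) bounds the deviation of their sum from its mean by $CM(\sqrt{k\Lambda}+\Lambda)$, except with probability $2e^{-\Lambda}$. Here $k\le4\Lambda K$. The total error is therefore $O(Q/\sqrt K)=O(\rho/\mu)\,\|X_\mu a_x\|^2$.

Take a union bound over $x$. Rejection at most doubles the failure probability, and $v\ne w$ has probability at most $me^{-\Lambda}$. The total is at most $5me^{-\Lambda}$. □

### A.3 Comparing with the Original Objective

*Proof of Lemma 4.3.* We may assume $\operatorname{rank}\Sigma>s$. Let $\sigma_l$ range over the positive eigenvalues, and let $f_l\in[0,1]$ be the corresponding diagonal entries of $X$ in an eigenbasis. Then $\operatorname{tr}(X^2\Sigma)\ge\sum_l\sigma_lf_l^2$ and $\sum_l(1-f_l)\le t$.

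The claim is homogeneous in $\Sigma$, and $t<\operatorname{rank}\Sigma$. So we may rescale until $\sum_l(1-1/\sigma_l)_+=t$. The value $f_l^*=\min\{1,1/\sigma_l\}$ minimizes $\sigma_lf^2-2f$ on $[0,1]$, and $\sum_lf_l\ge\sum_lf_l^*$. With $B=\{l:\sigma_l>1\}$, it follows that
$$\operatorname{tr}(X^2\Sigma)\ge\sum_l\sigma_l(f_l^*)^2=a+b,\qquad a=\sum_{l\in B}\frac1{\sigma_l},\quad b=\sum_{l\notin B}\sigma_l.$$

Put $j=s+1-|B|$ and $c=s+1-t=j+a\ge1$. Let $\xi_k=e_k((1/\sigma_l)_{l\in B})$ and $\zeta_k=e_k((\sigma_l)_{l\notin B})$, with both zero for $k<0$. Define
$$T_k=\xi_{k-j}\zeta_k,\qquad S_k=\xi_{k-j+1}\zeta_k.$$
Group the monomials by their number $k$ of indices outside $B$. After division by $\prod_{l\in B}\sigma_l$, the quantities $e_{s+1}(\Sigma)$ and $e_s(\Sigma)$ become $\sum_kT_k$ and $\sum_kS_k$. We must prove $c\sum_kT_k\le(a+b)\sum_kS_k$.

Both lists of variables lie in $[0,1]$. Counting the ways to extend a monomial by one variable gives, for every integer $k$,
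$$k\zeta_k\le b\,\zeta_{k-1},\qquad(a-k)\xi_k\le(k+1)\xi_{k+1}.$$
The first inequality yields $\sum_kkT_k\le b\sum_kS_k$. It remains to show
$$\sum_k(c-k)T_k\le a\sum_kS_k.\tag{7}$$
The second inequality, at index $k-j$, reads
$$(c-k)\xi_{k-j}\le(a-c+k+1)\xi_{k-j+1}.\tag{8}$$

Write $c=p+\delta$ with $p=\lfloor c\rfloor\ge1$. By (8), $(c-k)T_k\le aS_k$ for $k\le p-2$, and $(c-p+1)T_{p-1}\le(a-\delta)S_{p-1}$. The terms on the left of (7) with $k\ge p+2$ are nonpositive. Hence (7) follows from
$$\delta(T_p-S_{p-1})\le aS_p+(1-\delta)T_{p+1}.\tag{9}$$

We claim that $\zeta_p\le\zeta_{p-1}+\zeta_{p+1}$. This inequality is affine in each variable, so it suffices to check zero-one vectors. For a vector with $N$ ones, it is trivial if $N<p$, and otherwise says
$$\frac p{N-p+1}+\frac{N-p}{p+1}\ge1.$$
One of the fractions is at least one unless $N=2p$, in which case both are at least $1/2$. This proves the claim, and so $\zeta_p-\zeta_{p-1}\le\min\{\zeta_p,\zeta_{p+1}\}$.

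Using (8) at $k=p$, we obtain
$$\delta\xi_{p-j}(\zeta_p-\zeta_{p-1})\le(a+1-\delta)\,\xi_{p-j+1}\min\{\zeta_p,\zeta_{p+1}\}\le aS_p+(1-\delta)T_{p+1},$$
which is (9). □

*Proof of Lemma 4.4.* Put $q=s+1$. For a probability vector $p$, let $u_x=p_x/\psi_x$ and $P(p)=e_q(\Sigma_u)$. This polynomial is nonzero, multiaffine and homogeneous of degree $q$, with nonnegative coefficients.

Start from the uniform vector. While some $x$ has $\partial_xP>(1+\gamma)qP$, add $\tau=\gamma/(4q)$ to $p_x$ and divide the vector by $1+\tau$. Each step increases $\log P$ by at least
$$\log\big(1+(1+\gamma)\gamma/4\big)-\gamma/4\ge\gamma^2/8.$$
The initial value is $m^{-q}P(1,\dots,1)$, and no probability vector has value above $P(1,\dots,1)$. So there are at most $8q\gamma^{-2}\log m$ steps. Each step needs only characteristic polynomials of $d\times d$ matrices.

At termination, $\partial_{u_x}e_q(\Sigma_u)\le(1+\gamma)q\,\psi_x\,e_q(\Sigma_u)$ for every $x$. Equation (2) completes the proof. □

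## B Proofs for Row Subset Selection

We use the standard guarantee of the exponential mechanism. With budget $\epsilon'$, $N$ candidates and a cost of sensitivity one, its choice is within $2(\log N+\Lambda)/\epsilon'$ of the best candidate, except with probability $e^{-\Lambda}$. Adding a record increases every $\Phi_w(L)$ by a number in $[0,1]$. Hence $\Phi_w(S)$, $\mathrm{RSS}_r(w;S)$ and $\theta^*(w)$ all have sensitivity at most one.

### B.1 Algorithm and Main Bound

**Algorithm 1** (private volume sampling). Let $C_1\ge600$ be a sufficiently large absolute constant.

1. If $\operatorname{rank}A\le s$, return a row basis.
2. Release $\theta=\max\{0,\theta^*(w)+\mathrm{Lap}(4/\epsilon)\}+C_1\rho$, and set $\gamma=\rho/\theta$.
3. For each $\mu\in\{2\theta/3,\theta\}$:
   - Obtain $\psi$ from Theorem 4.2 with budget $\epsilon/4$. If some entry is nonpositive, replace $\psi$ by the all-ones vector.
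   - Compute $u$ by Lemma 4.4, and draw $\lceil2\Lambda/\gamma\rceil$ independent sets from $\mathrm{Vol}_s(u)$.
4. Among the distinct sampled sets, choose one by the exponential mechanism with cost $\Phi_w$ and budget $\epsilon/4$.

*Proof of Theorem 5.1.* Step 1 uses only public data and has zero cost when it applies. Otherwise, both scales are always at least $400\rho$, as Theorem 4.2 requires for budget $\epsilon/4$. The data enter four mechanisms with budget $\epsilon/4$ each, so the algorithm is pure $\epsilon$-DP. Its expected time is polynomial because $\epsilon\theta\le n+C_1\Lambda+|\mathrm{Lap}(4)|$.

Except with probability $e^{-\Lambda}$, we have $\theta^*\le\theta\le\theta^*+(C_1+4)\rho$. Apply Lemma 4.1 with the rank that attains $\theta^*$, and consider the resulting scale. Except with probability $5me^{-\Lambda}$, its prices have relative error $\delta\le C\rho/\theta$. Our choice of $C_1$ makes $\delta\le1/2$, so these prices are positive. By Theorem 4.5, each sample at this scale has expected cost at most
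$$M=(1+\gamma)(1+4\delta)(s+1)\theta.$$

By Markov's inequality, a sample has cost at most $(1+\gamma)M$ with probability at least $\gamma/2$. Some sample therefore meets this bound, except with probability $e^{-\Lambda}$. Moreover, $(1+\gamma)M\le(s+1)\theta^*+O(s\rho)$.

There are at most $m^s$ distinct candidates, so Step 4 adds $O(s\rho)$, except with probability $e^{-\Lambda}$. The total failure probability is at most $8me^{-\Lambda}=\beta$. The definition of $\theta^*$ gives the bound for all $r\le s$. □

### B.2 Lower Bound

*Proof of Theorem 5.2.* Let $\tau=\lfloor\log(m/s)/(4\epsilon)\rfloor\ge\log(m/s)/(8\epsilon)$. For an $r$-set $U$, the input $\tau\mathbf 1_U$ has $\mathrm{OPT}_r=0$, and the cost of $S$ on it is $\tau|U\setminus S|$.

Suppose $E<\tau r/2$. On this input, $|U\cap S|>r/2$ with probability at least $1/2$. By group privacy, the same event has probability at least $e^{-\epsilon\tau r}/2$ on the empty input. For fixed $S$ and uniformly random $U$, its probability is at most $2^r(s/m)^{r/2}$. Averaging over $U$ gives
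$$\tfrac12\le e^{\epsilon\tau r}\,2^r(s/m)^{r/2}\le(16s/m)^{r/4}<\tfrac12,$$
a contradiction. □

### B.3 Rank-$r$ Reconstruction

*Proof of Theorem 5.3.* We use three mechanisms, each with budget $\epsilon/3$.

**Initial rows.** Apply Theorem 5.1 with $s=2r-1$ to obtain $S_0$. Let $P_0$ project onto its span, and put $b_x=(I-P_0)a_x$ and $\Gamma_v=\sum_xv_xb_xb_x^\top$. With probability at least $1-\beta$,
$$F:=\operatorname{tr}\Gamma_w\le2\mathrm{OPT}_r(w)+O(r\rho).$$

**Residual covariance.** Form $v=w+\xi$ as in Lemma A.1 with budget $\epsilon/3$. Release $(\Gamma_v,\operatorname{tr}\Gamma_v)$ with independent Gaussian noise of standard deviation $24\sqrt\Lambda/\epsilon$ in each entry. The vector $(b_xb_x^\top,\|b_x\|^2)$ has squared norm at most two, so the curvature condition of that lemma holds.

Consider the statistics $\operatorname{tr}\Gamma$ and $b_x^\top\Gamma b_x/\|b_x\|^2$ for $b_x\ne0$. The last released entry estimates the first, and the released matrix estimates the others. Except with probability $(3m+2)e^{-\Lambda}$, all estimates are within $34\rho$ of their values at $\Gamma_w$.

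By linear programming, find $u\ge0$ whose statistics are within $34\rho$ of the estimates, and set $u=0$ if none exists. On the preceding event $w$ is feasible. Hence $E=\Gamma_w-\Gamma_u$ satisfies $|\operatorname{tr}E|\le68\rho$ and $|b_x^\top Eb_x|\le68\rho\|b_x\|^2$. Consequently,
$$\|E\|_F^2=\sum_x(w_x-u_x)\,b_x^\top Eb_x\le68\rho\,(2F+68\rho).\tag{10}$$

**Additional rows.** Let $q=\lceil8r/\eta\rceil$. Volume-sample a $q$-set $S_1$ from the vectors $b_x$ with weights $u$. If $\operatorname{rank}\Gamma_u\le q$, take instead a basis of the vectors with positive weight. Let $P_1$ project onto the span of the chosen residual vectors, and set $D=\mathbb E[I-P_1]$, so that $0\preceq D\preceq I$.

In the sampling case, let $\lambda$ be the list of eigenvalues of $\Gamma_u$. By (2), $D$ is diagonal in the same eigenbasis, with entries $e_q(\lambda_{-l})/e_q(\lambda)$. Since $\lambda_le_q(\lambda_{-l})\le e_{q+1}(\lambda)\le e_1(\lambda)e_q(\lambda)/(q+1)$,
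$$D^{1/2}\Gamma_uD^{1/2}\preceq\frac{F+68\rho}{q+1}\,I.\tag{11}$$
In the basis case the left side is zero.

Let $B=\operatorname{diag}(\sqrt w)A$, let $B_r$ be its rank-$r$ truncated SVD, and put $P=P_0+P_1$. The matrix $B_rP$ has rank at most $r$, and its rows lie in the span of $S_0\cup S_1$. The column spaces of $B-B_r$ and $B_r$ are orthogonal. Therefore
$$0\le W:=\mathrm{RSS}_r(w;S_0\cup S_1)-\mathrm{OPT}_r(w)\le\|B_r(I-P)\|_F^2.$$

The matrix $G=(I-P_0)B_r^\top B_r(I-P_0)$ has rank at most $r$ and satisfies $G\preceq\Gamma_w$. Thus $\mathbb EW\le\operatorname{tr}(DG)$ is at most the sum of the $r$ largest eigenvalues of $D^{1/2}\Gamma_wD^{1/2}$. By (10), (11) and the AM–GM inequality,
$$\mathbb EW\le\frac{r(F+68\rho)}{q+1}+\sqrt r\,\|E\|_F\le\frac\eta4F+O\Big(\frac{r\rho}\eta\Big)\le\frac\eta2\mathrm{OPT}_r(w)+O\Big(\frac{r\rho}\eta\Big).$$

**Selection.** Draw $\lceil2\Lambda\rceil$ independent copies of $S_1$. By Markov's inequality, one has $W\le2\mathbb EW$, except with probability $e^{-\Lambda}$. Choose among the sets $S_0\cup S_1$ by the exponential mechanism with cost $\mathrm{RSS}_r$. This adds $O(\rho)$, except with probability $e^{-\Lambda}$.

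The total failure probability is at most $\beta+(3m+4)e^{-\Lambda}\le2\beta$. Replacing $\beta$ by $\beta/2$ proves the theorem. □
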